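# Secure Quantization against Zero Dynamics Attacks: The Exact Accuracy Threshold for Stable Square Plants with Input Preview

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantizing the control input of a networked system restricts what an attacker can inject, but it also degrades control. We determine this tradeoff over all quantizers whose design is known to the attacker. The plant is a stable, controllable, square, non-minimum phase sampled-data system of relative degree one under feedforward control. For output $i$, let $\delta_i$ be the allowed quantization error, $\epsilon_i$ the detection threshold, and $\rho_i=2\delta_i/\epsilon_i$. Let $M$ be the product of the moduli of the unstable zeros. Suppose that $\max_i\rho_i>2$, that $\prod_i\max\{1,\rho_i\}>M$, and that no zero lies on the unit circle. Then a lattice quantizer with finite preview and no secret key bounds the damage of every undetected attack, independently of the input range. If either inequality is strictly reversed, the damage before detection grows at least linearly with the range, for all quantizers with this accuracy and a fixed bound on the state error. For a single output, the critical error is therefore $\epsilon\max\{1,M/2\}$. Without preview and with unlimited range, it rises to $\epsilon(1+|\lambda|)/2$ when one simple zero satisfies $|\lambda|\ge3$ and the others are stable.

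## I. Introduction

Control inputs in cyber-physical systems often travel over networks, where an adversary may alter them. Zero dynamics attacks are among the hardest such alterations to detect [2], [3]. They excite an unstable zero, so that the state diverges while the output hardly moves. Sampled-data systems are particularly exposed, because discretization can create unstable zeros [4].

One can respond by removing these zeros, through faster output sampling [5] or a different hold device [6]. One can also authenticate the data with a secret key. For example, Wolleswinkel and Ferrari [7] place keyed authentication codes in quantized measurements and bound the resulting loss of performance.

Kimura and Ishii [1] drew attention to a third possibility. An attacker must use the same quantization scheme as the controller, and the rounding errors may expose the attack. For a single-input single-output (SISO) plant with a uniform quantizer of width $d$, they proposed attacks with output error bounds close to $|CB|d$. They observed that coarser quantization improves security at the expense of control performance, but did not characterize this tradeoff.

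In this paper, we let the operator choose the quantizer, and we ask how much control accuracy must be given up for security. The quantizer may be dynamic, nonuniform and time varying, and it may look ahead in the feedforward input. The attacker knows it completely. We call a design secure if the state deviation that can be caused before detection has a bound independent of the input range.

For stable square plants of relative degree one with no zeros on the unit circle, we show that the exact condition, apart from boundary cases, is
$$
\max_i\frac{2\delta_i}{\epsilon_i}>2
\qquad\text{and}\qquad
\prod_i\max\Big\{1,\frac{2\delta_i}{\epsilon_i}\Big\}>\prod_{|\lambda|>1}|\lambda|,
\tag{1}
$$
where $\lambda$ runs over the zeros. The poles, gains and zero directions do not enter. Theorem 1 proves sufficiency with a lattice quantizer. Theorem 2 proves necessity for arbitrary quantizers, and its attacks succeed against almost every nominal input within half of the quantizer's range. Theorem 3 shows that preview cannot be dropped in general. It also shows that, on the example in [1], the dynamic quantizer used there for attacking is an optimal causal defense for unlimited range.

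Several earlier ideas enter the proofs. The second inequality in (1) resembles the data rate theorem [8] and its zero-error version [9], with zeros in place of poles. Carrying a message in the choice of a quantizer is quantization index modulation [10]. Nested lattices are a standard tool for this purpose [11], and quantizing a signal and embedding a signature in it has been studied for keyed authentication [12]. We also use the preactuation idea of stable inversion [13] and a volume inequality in the style of Kneser [14]. To our knowledge, condition (1) is new, as are the keyless construction that attains it and the matching converse.

The paper is organized as follows. Section II states the problem. Section III develops two coding tools, and Section IV proves the main results. Section V evaluates them on an example, and Section VI concludes.

**Notation:** We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $\mathbf e_i$ for the unit vectors, and $\mathbb Z_q$ for the integers modulo $q$. Absolute values and inequalities of vectors are componentwise. Lebesgue measure is denoted by $\operatorname{vol}$.

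## II. Problem formulation

In this section, we describe the quantizers, the attacks and the design problem.

### A. Sampled-data system with a general quantizer

Under zero-order hold and periodic sampling, the plant is
$$
x[k+1]=Ax[k]+B(v[k]+b[k]),\qquad y[k]=Cx[k].
\tag{2}
$$
Here $x[k]\in\mathbb R^n$ is the state. The quantized input $v[k]$, the attack $b[k]$ and the output $y[k]$ lie in $\mathbb R^p$. We impose the following throughout.

**Assumption 1.** The matrix $A$ is Schur stable, $(A,B)$ is controllable, and $CB$ is invertible. At least one invariant zero satisfies $|\lambda|>1$.

For $p=1$, this is the setting of [1]. We only compare trajectories with a common initial state, so we take $x[0]=0$. The responses to an input $u$ are written $x_u$ and $y_u$.

Let $\mathcal U_R$ be the set of nominal inputs with $\|u[k]\|\le R$ for all $k$, and let $\mathcal U_\infty$ be the set of all input sequences. A *quantizer* consists of the set $\mathcal V$ of sequences that the actuator can be made to apply, together with a map $Q:\mathcal U_R\to\mathcal V$. In [1], $\mathcal V$ is the set of sequences with values in $d\mathbb Z$.

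Given $\delta\in(0,\infty)^p$ and $\kappa\ge0$, the quantizer is *$(\delta,\kappa)$-accurate on $\mathcal U_R$* if
$$
|y_{Qu-u}[k]|\le\delta,\qquad \|x_{Qu-u}[k]\|\le\kappa
\tag{3}
$$
for all $u\in\mathcal U_R$ and all $k$. The first condition is the usual criterion for dynamic quantizers [15]. The second prevents the quantizer itself from destabilizing the zero dynamics.

### B. Quantized attacks and their damage

The adversary knows the plant, the quantizer and $u$. An *attack* is any sequence $b$ with $Qu+b\in\mathcal V$. Given $\epsilon\in(0,\infty)^p$, the attack is *stealthy up to time $k$* if
$$
|y_b[j]|\le\epsilon\qquad\text{for all }j\le k.
$$
The *damage before detection* is
$$
\mathcal D(u):=\sup\big\{\|x_b[k]\|:\ k\ge0,\ b\text{ is an attack that is stealthy up to time }k\big\}.
$$

This definition also covers measurement errors bounded by $\epsilon/2$. With errors $\mp y_b/2$, a stealthy attack and an attack-free run give identical measurements, so no detector can distinguish them. Any other attack drives some residual above $\epsilon_i/2$.

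We call $(\delta,\epsilon)$ *securable* if there are finite $\kappa$ and $D$ with the following property: for every finite $R$, some quantizer is $(\delta,\kappa)$-accurate on $\mathcal U_R$ and has $\mathcal D(u)\le D$ for all $u\in\mathcal U_R$. Independence of $R$ is essential, since saturation alone gives a bound proportional to $R$.

*Problem:* Determine the securable pairs $(\delta,\epsilon)$.

The answer is expressed through
$$
\rho_i:=\frac{2\delta_i}{\epsilon_i},\qquad \Gamma:=\prod_{i=1}^p\max\{1,\rho_i\}.
$$

### C. Zero dynamics

Put $K:=(CB)^{-1}CA$, $H:=B(CB)^{-1}$ and $F:=A-BK$. For every input $u$,
$$
x_u[k+1]=Fx_u[k]+Hy_u[k+1],\qquad u[k]=(CB)^{-1}y_u[k+1]-Kx_u[k].
\tag{4}
$$
The pair $(F,H)$ is controllable. The eigenvalues of $F$ are the zeros of the plant together with $p$ eigenvalues at the origin. In particular, $F\ne A$, so $K\ne0$.

Choose state coordinates $x=(x^+,x^-)$ in which
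$$
F=\begin{bmatrix}F_+&0\\0&F_-\end{bmatrix},\qquad H=\begin{bmatrix}H_+\\H_-\end{bmatrix},
$$
where $F_+\in\mathbb R^{\nu\times\nu}$ contains exactly the eigenvalues with $|\lambda|>1$. Set
$$
M:=|\det F_+|>1.
$$

We will work with blocks of outputs $s=(s[1],\dots,s[N])\in\mathbb R^{pN}$. The entry $s_i[j]$ is said to be at *position* $(i,j)$, and $s_J$ is the restriction of $s$ to a set $J$ of positions. The inequality $|s|\le\delta$ means $|s_i[j]|\le\delta_i$ at every position.

Let $\mathcal T_N$ be the linear map from $(u[0],\dots,u[N-1])$ to $(y_u[1],\dots,y_u[N])$. It is block triangular, with $|\det\mathcal T_N|=|\det CB|^N$. By (4), the state reached from rest with output $s$ is
$$
\Phi_Ns:=\sum_{j=1}^NF^{N-j}Hs[j].
$$

By controllability, the vectors $F_+^{-j}H_+\mathbf e_i$ with $1\le j\le n$ span $\mathbb R^\nu$. We fix a set $P_+$ of $\nu$ such positions $(i,j)$ whose vectors form a basis.

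The next assumption is used only where stated.

**Assumption 2.** No zero lies on the unit circle.

Under this assumption, the constant
$$
g:=\sum_{j\ge1}\|F_+^{-j}H_+\|+\sum_{j\ge0}\|F_-^jH_-\|
$$
is finite.

**Lemma 1.** Under Assumption 2, suppose that $x_e$ is bounded and $|y_e[k]|\le\delta$ for all $k$. Then $\|x_e[k]\|\le g\|\delta\|$ for all $k$.

*Proof:* Solve the unstable part of (4) backward, using boundedness, and the stable part forward. This gives
$$
x_e^+[k]=-\sum_{j\ge1}F_+^{-j}H_+y_e[k+j],\qquad
x_e^-[k]=\sum_{j=0}^{k-1}F_-^jH_-y_e[k-j].\qquad\blacksquare
$$

Thus, under Assumption 2, the first condition in (3) implies the second with $\kappa=g\|\delta\|$, provided only that each $Qu-u$ is bounded.

## III. Lattice watermarking

In this section, we prepare two tools for the design. The first writes a message into the output so that changing the message is always visible. The second provides the message.

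### A. A lattice that carries a message

Modulating each sample separately carries at most $\lfloor\rho_i\rfloor$ values per sample, which is not enough to reach (1). The following construction avoids this rounding loss. Each entry carries the fractional part of the next one.

**Lemma 2.** Suppose that $\max_i\rho_i>2$ and $\Gamma>M$. Let $S$ consist of the positions $(i,j)$ with $\rho_i>1$ and $j$ in a window of length $L$. There are $\Sigma>M$ and $c>0$ such that the following holds for all large $L$. For every positive integer $q\le c\Sigma^L$, there are a lattice $\Lambda_0\subset\mathbb R^S$ and a homomorphism $\chi:\Lambda_0\to\mathbb Z_q$ such that:

(i) If $w\in\Lambda_0$ and $|w|\le\epsilon$, then $w=0$.

(ii) For every $r\in\mathbb R^S$ and $a\in\mathbb Z_q$, some $w\in\Lambda_0$ satisfies $\chi(w)=a$ and $|w-r|\le\delta$.

*Proof:* Number the outputs so that $\rho_1>2$. Choose $\theta>1$ so close to $1$ that $\rho_1/\theta>2$, that $\rho_i/\theta>1$ whenever $\rho_i>1$, and that
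$$
\Sigma:=\prod_{i:\rho_i>1}\frac{\rho_i}{\theta}>M.
$$
Enumerate $S$ by $l=1,\dots,m$, starting with the $L$ positions of output 1. Let $i(l)$ be the output at position $l$. Put
$$
\sigma_l:=\frac{\rho_{i(l)}}{\theta},\qquad \pi_l:=\sigma_1\cdots\sigma_l,\qquad q_l:=\lfloor\sigma_lq_{l-1}\rfloor,
$$
with $\pi_0=q_0=1$. All $q_l$ are positive, and $q_l/\pi_l\ge q_{l-1}/\pi_{l-1}-1/\pi_l$. Since $\pi_m=\Sigma^L$, summation gives
$$
\frac{q_m}{\Sigma^L}\ \ge\ 1-\sum_{l=1}^m\frac1{\pi_l}\ \ge\ 1-\frac1{\sigma_1-1}-pL\sigma_1^{-L}.
$$
Because $\sigma_1>2$, the right side exceeds some $c>0$ for all large $L$. Now replace $q_m$ by the given $q\le c\Sigma^L$. We still have $q_l\le\sigma_lq_{l-1}$ for every $l$.

Let $\Lambda_0$ consist of the vectors with entries
$$
w_l=\theta\epsilon_{i(l)}\frac{n_l}{q_{l-1}},\qquad n_l\in\mathbb Z,\qquad n_{l+1}\equiv n_l\pmod{q_l}\quad(l<m),
\tag{5}
$$
and let $\chi(w):=n_m\bmod q$.

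For (i), suppose $w\ne0$ and take the first $l$ with $n_l\ne0$. Then $q_{l-1}$ divides $n_l$. Hence $|w_l|\ge\theta\epsilon_{i(l)}>\epsilon_{i(l)}$.

For (ii), choose $n_m,n_{m-1},\dots,n_1$ in this order. At each step, only the residue of $n_l$ modulo $q_l$ is prescribed. The available values of $w_l$ therefore have spacing $\theta\epsilon_{i(l)}q_l/q_{l-1}\le2\delta_{i(l)}$. Take the one nearest to $r_l$. $\blacksquare$

### B. A linear checksum

The next lemma is a standard random hashing argument.

**Lemma 3.** Let $Z$ be the set of integer points in a bounded convex subset of $\mathbb R^t$ that contains $0$. There are a prime $q\le2|Z|$ and a homomorphism $h:\mathbb Z^t\to\mathbb Z_q$ such that $h(\zeta)\ne0$ for all $\zeta\in Z\setminus\{0\}$.

*Proof:* By Bertrand's postulate, there is a prime $q$ with $|Z|<q\le2|Z|$. No nonzero $\zeta\in Z$ lies in $q\mathbb Z^t$, since otherwise $Z$ would contain the $q+1$ points $j\zeta/q$ with $0\le j\le q$. Thus, for $\alpha$ uniform in $\mathbb Z_q^t$, each nonzero $\zeta\in Z$ satisfies $\alpha^\top\zeta=0$ with probability $1/q$. Since $|Z|<q$, some $\alpha$ avoids all these events. Put $h(\zeta):=\alpha^\top\zeta$. $\blacksquare$

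## IV. Secure quantization for non-minimum phase systems

In this section, we first construct a quantizer under condition (1). We then show that no quantizer can improve on this condition, and finally consider quantizers without preview.

### A. Secure quantizer via lattice watermarking

The quantizer works in blocks. It rounds the state increment produced by a block, computes a checksum of the result, and writes the checksum into the output of the same block. An adversary can compute the checksum of a false increment. The plant, however, will then display the changed checksum to the operator.

**Theorem 1.** Under Assumptions 1 and 2, suppose that $\max_i\rho_i>2$ and $\Gamma>M$. Then there are a block length $N$, a lattice $\mathcal L\subset\mathbb R^{pN}$, and a quantizer with
$$
\mathcal V=\{v:\ (v[mN],\dots,v[mN+N-1])\in\mathcal L\text{ for all }m\ge0\}
$$
that has the following properties.

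(a) It is $(\delta,g\|\delta\|)$-accurate on $\mathcal U_\infty$. Each block of $Qu$ depends on $u$ only up to the end of that block.

(b) If an attack $b$ is stealthy up to time $k$, then $x_b[mN]=0$ whenever $mN\le k$. Consequently, for every $u$,
$$
\mathcal D(u)\le\|\epsilon\|\sum_{j=0}^{N-1}\|F^jH\|.
$$

(c) If all $\rho_i>1$, every nonzero attack is detected by the end of the first block that it modifies.

*Proof:* *Step 1: Layout of a block.* Write $N=L+2N_0$ with $N_0\ge n$, and call the times $N_0<j\le N_0+L$ the middle of the block.

By controllability, there are $n-\nu$ pairs $(i,l)$ with $0\le l<n$ for which the vectors $F_-^lH_-\mathbf e_i$ form a basis of $\mathbb R^{n-\nu}$. Let $P_-$ consist of the corresponding positions $(i,N-l)$. Partition the positions into four sets:

- the *pilots* $P:=P_+\cup P_-$;
- the *carriers* $S$, which are the middle positions with $\rho_i>1$;
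- the *idle positions* $I$, which are the middle positions with $\rho_i\le1$;
- the *guards* $G$, which are the remaining positions, at most $2pN_0$ in number.

Let $\Psi$ be obtained from $\Phi_N$ by multiplying its unstable part by $F_+^{-N}$. Its column at position $(i,j)$ is
$$
\big(F_+^{-j}H_+\mathbf e_i,\ F_-^{N-j}H_-\mathbf e_i\big).
$$
By Assumption 2, this column has norm $O(\beta^j+\beta^{N-j})$ for some $\beta\in(0,1)$. Hence the sum of all column norms is bounded uniformly in $N$, and the sum over $S$ is $O(\beta^{N_0})$. As $N\to\infty$, the $n$ pilot columns converge to an invertible block diagonal matrix.

It follows that there is $c_0\ge1$, depending only on the plant, such that for all large $N_0$ and all $L\ge1$,
$$
\|F_+^{-N}\|\le1,\qquad\|F_-^N\|\le1,\qquad\|\Psi\|\le c_0,
\tag{6}
$$
and every $s\in\mathbb R^{pN}$ satisfies
$$
\|s_P\|\le c_0\big(\|\Psi s\|+\|s_{G\cup I}\|+\beta^{N_0}\|s_S\|\big).
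\tag{7}
$$
Fix $N_0$ large and $\gamma>0$ small so that, in addition,
$$
c_0\big(2\gamma+\beta^{N_0}\|\delta\|\big)\le\min_i\delta_i.
\tag{8}
$$

*Step 2: The lattice.* Define
$$
Z:=\big\{\gamma^{-1}(\Phi_Nw,\,w_G):\ |w|\le\epsilon\big\}\cap\mathbb Z^{n+|G|}.
$$
Put $a_0:=c_0\|\epsilon\|/\gamma$. By (6), the first $\nu$ coordinates of a point of $Z$ lie in $F_+^N[-a_0,a_0]^\nu$. The unit cubes centered at the integer points of this set lie in $F_+^N[-a_0-\frac12,a_0+\frac12]^\nu$, again by (6). There are thus at most $(2a_0+1)^\nu M^N$ such points. The other coordinates of a point of $Z$ are bounded in size and in number, independently of $L$. Therefore
$$
|Z|\le c_1M^L
$$
with $c_1$ independent of $L$.

Take $\Sigma$ and $c$ from Lemma 2. Since $\Sigma>M$, we can fix $L$ so large that the lemma applies and $2c_1M^L\le c\Sigma^L$. Take $q$ and $h$ from Lemma 3, and then $\Lambda_0$ and $\chi$ from Lemma 2.

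Let $\Lambda$ be the set of $w\in\mathbb R^{pN}$ such that
$$
\Phi_Nw\in\gamma\mathbb Z^n,\qquad w_{G\cup I}\in\gamma\mathbb Z^{G\cup I},\qquad w_S\in\Lambda_0,
\tag{9}
$$
$$
\chi(w_S)=h\big(\gamma^{-1}(\Phi_Nw,\,w_G)\big).
\tag{10}
$$
By (7), the linear map $w\mapsto(\Phi_Nw,w_{G\cup I},w_S)$ is injective. It is bijective because $|P|=n$. Hence (9) defines a lattice, and (10) selects a subgroup of finite index. Put $\mathcal L:=\mathcal T_N^{-1}\Lambda$.

*Step 3: The encoder.* Let $\xi$ be the state error $x_{v-u}$ at the start of a block. We maintain $\|\xi\|\le\gamma/2$, which holds initially. Let $\mathbf u$ be the nominal input block and put
$$
r:=\mathcal T_N\mathbf u-(CA^j\xi)_{j=1}^N.
$$
If the input block $\mathcal T_N^{-1}w$ is applied, the output error is $s=w-r$. By (4), the state error at the end of the block is
$$
\hat\xi=F^N\xi+\Phi_Ns.
$$
Choose $w$ as follows.

1. Take $z\in\mathbb Z^n$ with $\|F^N\xi+\gamma z-\Phi_Nr\|\le\gamma/2$.
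2. Obtain $w_{G\cup I}$ by rounding the entries of $r_{G\cup I}$ to $\gamma\mathbb Z$.
3. By Lemma 2(ii), take $w_S\in\Lambda_0$ with $|w_S-r_S|\le\delta$ and $\chi(w_S)=h(z,w_G/\gamma)$.
4. Solve $\Phi_Nw=\gamma z$ for the pilots $w_P$.

Then $w\in\Lambda$ and $\|\hat\xi\|\le\gamma/2$. The errors at the carriers satisfy $|s_S|\le\delta$, and $\|s_{G\cup I}\|\le\gamma/2\le\min_i\delta_i$. For the pilots, note that
$$
\Psi s=\big(F_+^{-N}\hat\xi^+-\xi^+,\ \hat\xi^--F_-^N\xi^-\big),
$$
so $\|\Psi s\|\le\gamma$ by (6). Now (7) and (8) give $\|s_P\|\le\min_i\delta_i$.

Thus $|s|\le\delta$ in every block. The state error is bounded at the block boundaries, and hence at all times by (4). Lemma 1 completes the proof of (a).

*Step 4: The attacks.* Every block of an attack lies in $\mathcal L$, because $\mathcal L$ is a group. Suppose that $b$ is stealthy up to time $k$, that $x_b[mN]=0$, and that $(m+1)N\le k$. The output of $b$ during this block is then a vector $w\in\Lambda$ with $|w|\le\epsilon$.

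Lemma 2(i) gives $w_S=0$. By (9), the vector $\zeta:=\gamma^{-1}(\Phi_Nw,w_G)$ belongs to $Z$, and by (10), $h(\zeta)=0$. Lemma 3 gives $\zeta=0$. In particular,
$$
x_b[(m+1)N]=\Phi_Nw=0.
$$
Induction proves the first claim of (b). The damage bound follows by applying (4) from the last block boundary.

If all $\rho_i>1$, then $I$ is empty. In that case, $w_S=0$, $w_G=0$ and $\Phi_Nw=0$ imply $w=0$ by (7). This proves (c). $\blacksquare$

We remark that the actuator only converts an index into a point of a fixed lattice. It needs no memory across blocks, and finitely many indices suffice for any finite input range. The block length and the damage bound supplied by the proof become large near the boundary of (1).

### B. Attacks against arbitrary quantizers

We now prove the converse. It does not use Assumption 2, and it does not require $Q$ to be causal, discrete valued or even measurable. "Almost every" refers to inputs whose entries are independent and uniform on $[-R,R]$.

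**Theorem 2.** Under Assumption 1, suppose that $\max_i\rho_i<2$ or $\Gamma<M$. There are constants $c,c'>0$, depending only on the plant, $\delta$ and $\epsilon$, with the following property. For every finite $R>0$ and every quantizer that is $(\delta,\kappa)$-accurate on $\mathcal U_{2R}$,
$$
\mathcal D(u)\ \ge\ cR-c'(1+\kappa)\qquad\text{for almost every }u\in\mathcal U_R.
\tag{11}
$$

The proof uses the following box version of Kneser's inequality.

**Lemma 4.** For a bounded set $W\subset\mathbb R^m$ and positive numbers $a_l,b_l$,
$$
\operatorname{vol}\Big(\overline W+\prod_l[-a_l,a_l]\Big)\le
\prod_l\max\Big\{1,\frac{a_l}{b_l}\Big\}\ \operatorname{vol}\Big(W+\prod_l(-b_l,b_l)\Big).
$$

*Proof:* The set on the left lies in $W+\prod_l(-a_l',a_l')$ whenever all $a_l'>a_l$. It therefore suffices to compare open boxes and let $a_l'\downarrow a_l$. By changing one half-width at a time and applying Fubini's theorem, we may assume $m=1$.

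The case $a\le b$ is clear. If $a>b$, note that $W+(-b,b)$ is a disjoint union of intervals of length at least $2b$. Extending each of them by $a-b$ at both ends multiplies its length by at most $a/b$. $\blacksquare$

*Proof of Theorem 2:* All attacks below have the form $Qu'-Qu$, so they are admissible.

*Case 1: $\max_i\rho_i<2$.* Here $\delta_i<\epsilon_i$ for every $i$. Fix any $u\in\mathcal U_R$ and let $v=Qu$. By (3) and (4),
$$
\|v[k]-u[k]\|\le\kappa':=\|(CB)^{-1}\|\|\delta\|+\|K\|\kappa.
$$
Take $c=1/(2\|K\|)$. For a suitable $c'\ge1$, the right side of (11) is negative whenever $\kappa'>R/2$. We may therefore assume $\kappa'\le R/2$.

Choose $i$ with $H_+\mathbf e_i\ne0$. Let $a$ be the input whose output is $\tau\mathbf e_i$ at time 1 and zero afterward. Take $0<\tau\le\epsilon_i-\delta_i$ so small that $\|a[0]\|\le R/2$. For $j\ge1$, (4) gives
$$
x_a[j]=\tau F^{j-1}H\mathbf e_i,\qquad a[j]=-Kx_a[j],
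$$
and $x_a$ is unbounded.

Let $k$ be the first time with $\|x_a[k]\|>cR$, and replace $a[j]$ by zero for $j\ge k$. Then $a\in\mathcal U_{R/2}$, so $u':=v+a\in\mathcal U_{2R}$. The attack
$$
b=Qu'-Qu=(Qu'-u')+a
$$
is stealthy up to time $k$ and satisfies $\|x_b[k]\|\ge cR-\kappa$.

*Case 2: $\Gamma<M$.* Put $\mu:=(M/\Gamma)^{1/(2p)}>1$, and define $D$ by
$$
R+\|K\|(D+2\kappa)+\|(CB)^{-1}\|\big(\|\delta\|+\|\epsilon\|\big)=\mu R.
\tag{12}
$$
Then $D\ge cR-c'(1+\kappa)$ for $c=(\mu-1)/\|K\|$ and a suitable $c'$. It suffices to show that
$$
\Omega:=\{u\in\mathcal U_R:\ \mathcal D(u)\le D\}
$$
is a null set. We may assume that it is nonempty. Define
$$
W_k:=\{(y_{Qu}[1],\dots,y_{Qu}[k]):u\in\Omega\},\qquad
O_k:=W_k+\{s:|s|<\epsilon/2\}.
$$
We estimate the volume of the open set $O_k$ in two ways.

*Upper bound.* Fix $t\in O_j$, and fix $u^*\in\Omega$ whose box in $O_j$ contains $t$. Suppose that $(t,t')\in O_{j+1}$ lies in the box of $u\in\Omega$. Then $Qu-Qu^*$ is stealthy up to time $j$. Since $u^*\in\Omega$, it follows from (3) that
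$$
\|x_u[j]-x_{u^*}[j]\|\le D+2\kappa.
$$
Also, $t'$ is within $\|\delta\|+\|\epsilon\|$ of $y_u[j+1]=CAx_u[j]+CBu[j]$. By (12),
$$
\big\|(CB)^{-1}\big(t'-CAx_{u^*}[j]\big)\big\|\le\mu R.
$$
Thus every section of $O_{j+1}$ over $O_j$ has volume at most $|\det CB|(2\mu R)^p$. This includes $j=0$, where $t$ is empty. Fubini's theorem gives
$$
\operatorname{vol}(O_k)\le|\det CB|^k(2\mu R)^{pk}.
\tag{13}
$$

*Lower bound.* Let $k\ge n$. Let $X_k\subset[-R,R]^{pk}$ be the closure of the set of initial segments of inputs in $\Omega$, and put $Y_k:=\mathcal T_kX_k$. With $g_0:=\sum_{j\ge0}\|A^jB\|$, we have
$$
Y_k\subset\overline{W_k}+\{s:|s|\le\delta\},\qquad \|\Phi_ky\|\le g_0R\quad(y\in Y_k).
\tag{14}
$$

Consider the vectors $a\in\mathbb R^{pk}$ that are supported on $P_+$ and satisfy $\|a\|\le1$. The unstable parts of $\Phi_ka$ fill the image under $F_+^k$ of a fixed nondegenerate parallelepiped. This image has volume $c_2M^k$ with $c_2>0$.

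Choose a maximal family of such vectors whose images in $\mathbb R^\nu$ are more than $2g_0R$ apart. Cubes of side $4g_0R$ around these images cover the whole set, so the family has at least $c_2M^k/(4g_0R)^\nu$ members. By the second part of (14), the corresponding translates $Y_k+a$ are pairwise disjoint.

By the first part of (14), all these translates lie in $\overline{W_k}$ plus a closed box. Its half-widths are $\delta_i+1$ at the $\nu$ positions of $P_+$ and $\delta_i$ elsewhere. Lemma 4 therefore gives
$$
\frac{c_2M^k}{(4g_0R)^\nu}\,|\det CB|^k\operatorname{vol}(X_k)\le c_3\Gamma^k\operatorname{vol}(O_k),
\tag{15}
$$
with $c_3$ independent of $k$.

Combining (13) and (15), we obtain
$$
\frac{\operatorname{vol}(X_k)}{(2R)^{pk}}
\le\frac{c_3(4g_0R)^\nu}{c_2}\Big(\frac{\Gamma}{M}\Big)^{k/2}\longrightarrow0.
$$
For each $k$, the left side is the probability of a measurable set containing $\Omega$. Hence $\Omega$ is null. $\blacksquare$

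The two theorems solve the problem of Section II, except on the boundary of (1).

**Corollary 1.** Under Assumptions 1 and 2, the pair $(\delta,\epsilon)$ is securable if (1) holds. It is not securable if either inequality in (1) is strictly reversed. In particular, if all outputs have the same scalar tolerances $\delta$ and $\epsilon$, the infimum of the securable errors is
$$
\delta^*=\frac\epsilon2\max\{2,\ M^{1/p}\}.
$$

### C. Quantizers without preview

A quantizer is *causal* if $(Qu)[k]$ depends only on $u[0],\dots,u[k]$. The next result shows that causality can strictly raise the threshold. Part (a) restates the error bound of the dynamic quantizer reviewed in [1, Section III-B]. The new statement is (b).

**Theorem 3.** Under Assumption 1, let $p=1$. Suppose that the plant has a simple zero $\lambda$ with $|\lambda|\ge3$ and that all its other zeros lie in the open unit disk.

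(a) If $2\delta>(1+|\lambda|)\epsilon$, some causal quantizer is $(\delta,g\delta)$-accurate on $\mathcal U_\infty$ and exposes every nonzero attack at the next sample.

(b) If $2\delta<(1+|\lambda|)\epsilon$, consider any causal quantizer that is $(\delta,\kappa)$-accurate on $\mathcal U_\infty$. For some bounded nominal input, there is an attack that is stealthy at all times and satisfies $\|x_b[k]\|\to\infty$.

*Proof:* The zero $\lambda$ is real. By controllability, there is a row vector $\ell$ with $\ell F=\lambda\ell$ and $\ell H=1$. By (4), every trajectory satisfies
$$
\ell x[k+1]=\lambda\,\ell x[k]+y[k+1].
\tag{16}
$$

(a) Choose $d$ with $|CB|d=2\delta/(1+|\lambda|)>\epsilon$, and let $\mathcal V$ consist of the sequences in $d\mathbb Z$. Since $\ell B=CB$, we can choose $v[k]\in d\mathbb Z$ causally so that $|\ell x_{v-u}[k+1]|\le|CB|d/2$. By (16), the output error is at most $\delta$. The other modes of (4) are stable, so the state error is bounded and Lemma 1 applies. The first nonzero value of an attack changes the next output by at least $|CB|d>\epsilon$.

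(b) Let $e_-$ and $e_+$ be the infimum and supremum of $\ell x_{Qu-u}[k]$ over all $u$ and $k$. Put $\omega:=e_+-e_-$, which is finite.

Fix a history $u[0],\dots,u[k-1]$, and let $e=\ell x_{Qu-u}[k]$. By (16), the next output error lies in the interval
$$
J(e):=[-\delta,\delta]\cap[e_--\lambda e,\ e_+-\lambda e].
$$
As $u[k]$ varies, $y_u[k+1]$ takes every real value. Hence the set of possible next outputs $y_{Qu}[k+1]$ meets every closed interval of length $|J(e)|$, and $|J(e)|\le\omega$.

Since $J(e)$ is nonempty for every history, $\lambda e$ always lies in $[e_--\delta,e_++\delta]$. Thus $|\lambda|\omega\le\omega+2\delta$, and
$$
\omega\le\frac{2\delta}{|\lambda|-1}<\frac{|\lambda|+1}{|\lambda|-1}\,\epsilon\le2\epsilon.
\tag{17}
$$

We claim that some history has $|J(e)|<\epsilon$. Otherwise, $\omega\ge\epsilon$ and $\lambda e$ always lies in $[e_--\delta+\epsilon,\ e_++\delta-\epsilon]$. This would give
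$$
2\delta\ge(|\lambda|-1)\omega+2\epsilon\ge(|\lambda|+1)\epsilon,
$$
contrary to the hypothesis.

After such a history, two possible next outputs differ by an amount in $(\epsilon/2,\epsilon]$. To see this, take one possible output $w$. If another lies in $(w+\epsilon/2,w+\epsilon]$, we are done. Otherwise, this interval lies in a gap of length less than $\epsilon$, and we take possible outputs sufficiently close to the two ends of the gap.

Let $u$ and $u'$ share this history and then produce these two outputs. Continue $u$ by zeros. By (17), we can continue $u'$ step by step so that $b=Qu'-Qu$ always satisfies $|y_b[k]|\le\epsilon$. Immediately after the split, $|\ell x_b|>\epsilon/2$. From then on, (16) gives
$$
|\ell x_b[k+1]|-\frac\epsilon2\ \ge\ 3\Big(|\ell x_b[k]|-\frac\epsilon2\Big).
$$
Therefore $\|x_b[k]\|\to\infty$. $\blacksquare$

## V. Numerical example

In this section, we evaluate the formulas on the fourth-order SISO plant of [1], using the values reported there. At sampling period $0.5$, its zeros are approximately $-3.21$, $-0.24$ and $0.61$. Moreover, $|CB|\approx0.018$ and $\frac12\sum_k|CA^kB|\approx5.717$.

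(i) A static uniform quantizer exposes every attack once $|CB|d>\epsilon$. The table compares the resulting error with the two optimal values.

| Quantizer | Error ratio $\delta/\epsilon$ |
|---|---|
| Static uniform, with $d$ just large enough | about 320 |
| Optimal causal (Theorem 3) | about 2.1 |
| Optimal with preview (Corollary 1) | about 1.6 |

(ii) Take $\rho/\theta=3.5$ in Lemma 2. Modulating each sample separately would carry three values per sample, fewer than $M\approx3.21$. The moduli $q_l$ in (5) are instead $3,10,35,122,427,\dots$, and they grow at rate $3.5$.

For instance, let $\theta\epsilon=1$ and $m=3$. To write the message $29\bmod35$ near $r=(0.4,\,1,\,2)$, the encoder chooses $n_3=29$, then $n_2=-1$, then $n_1=-1$. This gives $w=(-1,\,-1/3,\,2.9)$, which is within $\delta=1.75$ of $r$.

(iii) Suppose that this plant only tolerates $\rho_1=1.5$. By Theorem 2, it cannot be secured alone. Now add a physically decoupled, stable, minimum phase SISO plant of relative degree one with $\rho_2=2.2$, and let both actuators share one decoder. Then $\max_i\rho_i>2$ and $\Gamma=3.3>M$. By Theorem 1(c), a joint quantizer exposes every attack on either plant.

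## VI. Conclusion

In this paper, we have determined how much control accuracy must be exchanged for security against zero dynamics attacks when the quantizer is the only defense. Under Assumptions 1 and 2, and with preview of the feedforward input, the plant enters the threshold only through the product of the moduli of its unstable zeros. Above the threshold, a public lattice quantizer bounds the damage independently of the input range. Below it, no quantizer can do so.

We have not settled the boundary of (1), sufficiency with zeros on the unit circle, or the causal threshold beyond Theorem 3. The last question is the main step toward a corresponding result for feedback systems. The shortest usable block length and the effect of model uncertainty also remain to be studied.

## References

[1] K. Kimura and H. Ishii, "Quantized zero dynamics attacks against sampled-data control systems," arXiv:2303.11982, 2023.

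[2] A. Teixeira, I. Shames, H. Sandberg, and K. H. Johansson, "A secure control framework for resource-limited adversaries," *Automatica*, vol. 51, 2015.

[3] F. Pasqualetti, F. Dörfler, and F. Bullo, "Attack detection and identification in cyber-physical systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[4] K. J. Åström, P. Hagander, and J. Sternby, "Zeros of sampled systems," *Automatica*, vol. 20, 1984.

[5] M. Naghnaeian, N. Hirzallah, and P. G. Voulgaris, "Dual rate control for security in cyber-physical systems," arXiv:1504.07586, 2015.

[6] J. Kim, J. Back, G. Park, C. Lee, H. Shim, and P. G. Voulgaris, "Neutralizing zero dynamics attack on sampled-data systems via generalized holds," *Automatica*, vol. 113, 2020.

[7] B. Wolleswinkel and R. Ferrari, "Quantifying control performance loss for a least significant bits authentication scheme," arXiv:2604.05706, 2026.

[8] G. N. Nair, F. Fagnani, S. Zampieri, and R. J. Evans, "Feedback control under data rate constraints: An overview," *Proc. IEEE*, vol. 95, 2007.

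[9] A. S. Matveev and A. V. Savkin, "Shannon zero error capacity in the problems of state estimation and stabilization via noisy communication channels," *Int. J. Control*, vol. 80, 2007.

[10] B. Chen and G. W. Wornell, "Quantization index modulation: A class of provably good methods for digital watermarking and information embedding," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[11] R. Zamir, S. Shamai, and U. Erez, "Nested linear/lattice codes for structured multiterminal binning," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[12] E. Martinian, G. W. Wornell, and B. Chen, "Authentication with distortion criteria," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[13] S. Devasia, D. Chen, and B. Paden, "Nonlinear inversion-based output tracking," *IEEE Trans. Autom. Control*, vol. 41, 1996.

[14] M. Kneser, "Über den Rand von Parallelkörpern," *Math. Nachr.*, vol. 5, 1951.

[15] S. Azuma and T. Sugie, "Optimal dynamic quantizers for discrete-valued input control," *Automatica*, vol. 44, 2008.
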